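# Sharp Bounds for Smoothing Rigidly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuij's operator replaces a rigidly convex set by a nearby smooth one without raising the degree of the defining polynomial. Klingler and Netzer use this in a homotopy method for hyperbolic programming, which follows a point on the innermost ring of zeros of the smoothed polynomial. We ask how much smoothness can be obtained for a given relative error $\eta$.

For every real zero polynomial of degree $d$, we show that $2d$ smoothing steps separate the two innermost rings by order $\eta\,d^{-2/3}$ and bound the curvature by order $\sqrt d/\eta$. Both exponents are optimal. Already for the simplex and small $\eta$, no real zero polynomial of degree at most $3d/2$ improves either bound by more than a constant factor. We also determine the exact worst-case gap between the two largest roots of a finite free convolution with one fixed factor.

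## 1 Introduction

Rigidly convex sets are the feasible sets of hyperbolic programs, and they include polytopes and spectrahedra. The boundary of such a set is the innermost of several nested rings of zeros of a real zero polynomial. Different rings meet at the corners of the set, and Nuij's operator $(1+\varepsilon\partial)^k$ pulls them apart [14].

Klingler and Netzer [8] build an optimization method on this fact. They deform a ball into the feasible set, smooth all intermediate polynomials, and track the optimizer with a differential equation. For the exact solution it is enough that the rings are disjoint. Numerically, their distance matters, since the equations do not distinguish the innermost ring from its neighbor. The curvature matters too, since it limits the range in which the boundary is close to its tangent plane. This suggests the following question:

> *If a rigidly convex set may grow by a factor $1+\eta$, how far apart can its two innermost rings be pushed, and how small can its curvature be kept?*

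**Related work.** Wakabayashi [19] proved that Nuij's operator separates roots by $c(d)\varepsilon$; see also [3, Lemma 3.2]. Variants of the operator are classified in [9], and it is used for homotopy continuation in [12].

The operator is a finite free convolution [13] with a Laguerre polynomial. The strongest earlier bound on individual gaps that we know of is the preservation of the mesh, which goes back to Riesz: the smallest root gap of a convolution is at least that of either factor [5, Theorem 2.14]. In our setting this gives at best separation $\eta/d$ and curvature $d/\eta$. The finite free Stam inequality [5] controls a sum over all gaps and gives no better bound for a single one. The inequalities of Leake and Ryder [10] concern the location of roots.

For smoothings that need not be algebraic, optimal trade-offs are studied in [16]. In particular, log-sum-exp smoothing has smoothness constant of order $\log(d)/\eta$, which is nearly optimal [15, 17]. It does not produce real zero polynomials.

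**Main contributions.** We define the separation and the curvature of a real zero polynomial (Definition 1) and prove the following.

1. For every real zero polynomial of degree $d$, Nuij smoothing with error $\eta$ achieves separation at least $c\,\eta\,d^{-2/3}$ and curvature at most $400\sqrt d/\eta$ (Theorem 9). The constants do not depend on the number of variables.
2. Every approximation of the simplex with $d$ facets by a real zero polynomial of degree $D$ has curvature at least $d/(450\,\eta\sqrt D)$ (Theorem 11).
3. If $D\le 3d/2$ and $\eta$ is small, every such approximation has separation at most $45\,\eta\,d^{-2/3}$ (Theorem 13).
4. The infimum, over all real-rooted $f$, of the gap between the two largest roots of $f\boxplus_d g$ is the smallest such gap among $g$ and its derivatives (Theorem 5).

The exponent $2/3$ is that of the spacing of Laguerre zeros at a soft edge. By the third statement, it is forced even on approximations that have no symmetry and do not come from a differential operator.

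**Overview.** Section 2 sets up the problem. Section 3 proves the bounds for Nuij's operator, and Section 4 shows that they are optimal. Section 5 lists open questions. Appendix A contains an estimate for Laguerre zeros.

## 2 Smoothings of Rigidly Convex Sets

Section 2.1 introduces the two measures of smoothness. Section 2.2 collects the basic properties of the smoothing operator.

### 2.1 Separation, Curvature and Problem Statement

A real form $h$ of degree $m$ is *hyperbolic* in direction $e$ if $h(e)>0$ and $t\mapsto h(te-u)$ is real-rooted for all $u$. The roots $\lambda_1(u)\ge\dots\ge\lambda_m(u)$ are the *eigenvalues* of $u$. We use two published results.

- **Gårding** [4]. The form $h$ is hyperbolic in every direction of the cone $\{\lambda_m>0\}$, and all these directions define the same cone.
- **Helton–Vinnikov** [6, 11]. For all $u,v$ there are real symmetric $m\times m$ matrices $U,V$ with $h(te-au-bv)=h(e)\det(tI-aU-bV)$.

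The second result gives Weyl's inequality $\lambda_j(u+v)\le\lambda_j(u)+\lambda_1(v)$. In particular, $\lambda_1$ is convex.

A polynomial $p$ of degree $d$ is a *real zero polynomial* if $\tilde p(t,x)=t^dp(x/t)$ is hyperbolic in direction $(1,0)$. We write
$$\tilde p(t,x)=p(0)\prod_{j=1}^d\big(t-\lambda^p_j(x)\big),\qquad \lambda_1^p\ge\dots\ge\lambda_d^p .$$
Its *rigidly convex set* is $\mathcal R(p)=\{\lambda_1^p\le1\}$. We always assume that this set is bounded. Then $d\ge2$ and $\lambda_1^p$ is the gauge function of $\mathcal R(p)$.

**Definition 1.** A real zero polynomial $q$ is an *$\eta$-approximation* of $p$ if $\mathcal R(p)\subseteq\mathcal R(q)\subseteq(1+\eta)\mathcal R(p)$. Its *separation* and *curvature* are
$$\operatorname{sep}(q)=\inf_{x\in\partial\mathcal R(q)}\big(1-\lambda_2^q(x)\big),\qquad \operatorname{curv}(q)=\sup_{x\in\partial\mathcal R(q),\ \pm v\in\mathcal R(q)}v^t\,\nabla^2\lambda_1^q(x)\,v .$$
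We set $\operatorname{curv}(q)=\infty$ if $\lambda_1^q$ is not $C^2$ away from the origin.

Both quantities are invariant under linear changes of coordinates. The next zero on the ray through a boundary point $x$, if there is one, is $x/\lambda_2^q(x)$. So the separation is the relative distance between the two innermost rings. If $\mathcal R(q)$ lies between the centered balls of radii $1$ and $R$, its principal curvatures are at most $R\operatorname{curv}(q)$.

Second-order perturbation of a Helton–Vinnikov representation gives $\operatorname{curv}(q)\le2/\operatorname{sep}(q)$. This is too weak for the optimal curvature bound, so we treat the two quantities separately.

### 2.2 Nuij's Operator

**Definition 2.** For $\varepsilon>0$, the $k$-fold smoothing of $p$ is
$$\mathcal N_\varepsilon^k[p](x)=\big((1+\varepsilon\partial_t)^k\tilde p\big)(1,x).$$

For $k=1$ this is the operator $\mathcal F_\varepsilon$ of [8]. When iterating, we set $t=1$ only at the end. Dehomogenizing after every step would give $(1+\varepsilon t\partial_t)^k$ instead. Section 3 makes no claim about that variant, while Section 4 applies to any construction.

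Call a real differential operator $T=1+c_1\partial_t+c_2\partial_t^2+\cdots$ with constant coefficients *splitting* if it maps every nonzero real-rooted polynomial of degree at most $d$ to one with simple real roots. By [14], $(1+\varepsilon\partial_t)^k$ preserves real-rootedness for all real $\varepsilon$, and it is splitting if $\varepsilon\neq0$ and $k\ge d-1$.

For $\lambda\in\mathbb R^m$ with $m\le d$, put $f_\lambda=\prod_i(t-\lambda_i)$, and let $\mu_1(\lambda)>\dots>\mu_m(\lambda)$ be the roots of $Tf_\lambda$. These functions are analytic and symmetric, and $\mu_j(\lambda+s\mathbf 1)=\mu_j(\lambda)+s$.

**Lemma 3.** *Let $T$ be splitting.*

1. *We have $\partial_i\mu_j>0$. Hence $\mu_j(\lambda')\le\mu_j(\lambda)+\max_i(\lambda_i'-\lambda_i)$.*
2. *Suppose some coordinates of $\lambda$ tend to $-\infty$ and the others converge to $\lambda'\in\mathbb R^{m'}$. Then $\mu_j(\lambda)\to\mu_j(\lambda')$ for $j\le m'$, and $\mu_j(\lambda)\to-\infty$ for $j>m'$.*

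*In particular, deleting coordinates strictly decreases $\mu_1$.*

*Proof.* Let $f=f_\lambda$ and $f_i=f/(t-\lambda_i)$. Then
$$\partial_i\mu_j=\frac{Tf_i(\mu_j)}{(Tf)'(\mu_j)}.\tag{1}$$
If the numerator vanished, $\mu_j$ would be a simple root of both $Tf$ and $Tf_i$. It would then be a multiple root of $T(f+sf_i)$ for some real $s$, although $f+sf_i$ is real-rooted. So $\partial_i\mu_j$ has constant sign, and at $\lambda=0$ it equals $1/m$ by symmetry.

In the second statement, a multiple of $Tf_\lambda$ converges to $Tf_{\lambda'}$. The remaining roots leave every bounded set, and they are bounded above by the first statement. ∎

When we consider Nuij's operator, we always assume $k\ge2d$ and $p(0)=1$. We write $q=\mathcal N_\varepsilon^k[p]$ and $\lambda(x)=(\lambda_j^p(x))_j$. With $e_r$ the elementary symmetric polynomials, define the form
$$F(z,y)=\Big(1+\varepsilon y\sum_i\partial_{z_i}\Big)^kz_1\cdots z_d=\sum_{r=0}^d\frac{k!}{(k-r)!}(\varepsilon y)^re_{d-r}(z).$$
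Then
$$Tf_\lambda(t)=F(t\mathbf 1-\lambda,1),\qquad \tilde q(t,x)=F(t\mathbf 1-\lambda(x),t).$$
Comparing coefficients also gives
$$Tt^m=m!\,\varepsilon^mL_m^{(k-m)}(-t/\varepsilon),\tag{2}$$
where $L_m^{(\alpha)}$ is the Laguerre polynomial.

**Lemma 4.** *For Nuij's operator, $\mu_1$ is convex on $\mathbb R^d$ and*
$$\max\lambda-k\varepsilon\le\mu_1(\lambda)\le\max\lambda-k\varepsilon/20.\tag{3}$$
*Moreover, $q$ is a real zero polynomial of degree $d$ with $\mathcal R(q)=\{x:\mu_1(\lambda(x))\le1\}$. It is a $k\varepsilon$-approximation of $p$.*

*Proof.* The form $F$ is hyperbolic in direction $(\mathbf 1,0)$, and $\mu_1(\lambda)$ is the largest eigenvalue of $(\lambda,-1)$. This gives convexity. The lower bound in (3) follows by deleting all coordinates except the largest. The upper bound follows from $\mu_1(\lambda)\le\max\lambda+\mu_1(0)$, equation (2) and Proposition 15.

Suppose a polynomial $g(t,y)$ has no zeros with $\operatorname{Im}t,\operatorname{Im}y>0$. Then neither has $g+\varepsilon y\partial_tg$, because $\operatorname{Im}(\partial_tg/g)\le0$ and $\operatorname{Im}(1/y)<0$ there. Hence $F(t\mathbf 1-\lambda,t)$ is real-rooted in $t$. Also $q(0)>0$, and $q$ has the same top-degree part as $p$.

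Finally, for $s\ge0$ we have
$$q(sx)=\prod_j\big(1-\mu_j(s\lambda(x))\big).\tag{4}$$
The convex function $s\mapsto\mu_1(s\lambda(x))$ is negative at $0$. So the first zero of (4) is the point where this function crosses $1$, and afterwards it stays above $1$. This describes $\mathcal R(q)$, and (3) gives the inclusions. ∎

## 3 Separation and Curvature of the Smoothed Polynomial

This section has three parts:

- Section 3.1 reduces the separation to the case where all roots coincide.
- Section 3.2 bounds the curvature, using a sign property of the Hessian.
- Section 3.3 combines the two bounds.

### 3.1 The Gap Between the Two Largest Roots

Write $\operatorname{gap}(g)$ for the difference between the two largest roots of $g$.

**Theorem 5.** *If $T$ is splitting, then*
$$\inf_{\lambda\in\mathbb R^d}\operatorname{gap}(Tf_\lambda)=\min_{2\le m\le d}\operatorname{gap}(Tt^m).$$

If $g$ is monic of degree $d$ with simple real roots, the operator with $Tt^d=g$ is splitting, by preservation of the mesh. It acts as $Tf=f\boxplus_dg$. So the theorem says
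$$\inf_f\operatorname{gap}(f\boxplus_dg)=\min_{0\le j\le d-2}\operatorname{gap}(g^{(j)}).$$
The proof moves two roots of $f$ at a time, as in the pinching arguments of [10, 13]. For the heat flow, gap comparisons are familiar from Dyson-type particle systems (compare [1]).

*Proof.* Normalize $\max\lambda=0$ and allow coordinates equal to $-\infty$. By Lemma 3, the gap extends continuously to this compact set, with value $+\infty$ if only one coordinate is finite. Thus the infimum is the minimum of the gap over $\mathbb R^2\cup\dots\cup\mathbb R^d$. Suppose it is attained in $\mathbb R^m$. Among the minimizers there, choose $\lambda$ with the largest number of distinct coordinates. We show that all its coordinates are equal.

Put $f=f_\lambda$, and define linear functionals $\mathcal L_j(g)=Tg(\mu_j)/(Tf)'(\mu_j)$ for $j=1,2$. Minimality, (1) and Lemma 3 give
$$\mathcal L_1(f_i)=\mathcal L_2(f_i)=:\rho_i>0\qquad\text{for all }i.$$
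If the $\lambda_i$ are distinct, the $f_i$ span the polynomials of degree less than $m$, so $\mathcal L_1(1)=\mathcal L_2(1)$. This is impossible, since $(Tf)'$ has opposite signs at $\mu_1$ and $\mu_2$.

So some coordinate $\lambda_i$ is repeated. Suppose $\lambda_j\ne\lambda_i$, and consider
$$f+s(\rho_jf_i-\rho_if_j)$$
for small $s\ne0$. This changes only the factor $(t-\lambda_i)(t-\lambda_j)$ of $f$, and moves both of its roots to new real values. The number of distinct roots therefore increases. The image under $T$ still vanishes at $\mu_1$ and $\mu_2$, and by continuity these are still its two largest roots. This contradicts the choice of $\lambda$. ∎

**Proposition 6.** *If $k\ge2d$ and $k\varepsilon\le1$, then $\operatorname{sep}(q)\ge c\,\varepsilon\sqrt k\,d^{-1/6}$ for an absolute constant $c>0$.*

*Proof.* By Theorem 5, (2) and Proposition 15, we have everywhere
$$\mu_1-\mu_2\ge\delta:=c_0\,\varepsilon\sqrt k\,d^{-1/6},$$
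and $\delta\le1$. Let $x\in\partial\mathcal R(q)$ and $\lambda=\lambda(x)$. Then $\mu_1(\lambda)=1$, and $\max\lambda\le2$ by (3). By convexity, $s\mapsto\mu_1(s\lambda)$ has positive derivative at $s=1$. So $s=1$ is a simple zero of (4).

Any zero $s>1$ satisfies $\mu_j(s\lambda)=1$ for some $j\ge2$. By Lemma 3,
$$1\le\mu_2(\lambda)+(s-1)\max\lambda\le1-\delta+2(s-1).$$
Hence $\lambda_2^q(x)\le1/(1+\delta/2)\le1-\delta/3$. ∎

### 3.2 The Curvature

Fix $\lambda\in\mathbb R^d$ with $\mu_1(\lambda)=1$, and put $z=\mathbf 1-\lambda$. It is convenient to solve $F=0$ for the last variable. The explicit formula for $F$ shows that
$$\Phi(\xi,z):=(1+\varepsilon\xi)^k\,F\Big(z,\frac1{1+\varepsilon\xi}\Big)=\Big[\prod_{i=1}^d(z_i+\partial_\xi)\Big](1+\varepsilon\xi)^k.\tag{5}$$
We have $\Phi(0,z)=0$. Subscripts $i,j$ on $F$, $\Phi$ and $\xi$ denote derivatives in $z_i,z_j$ at the fixed point. Put $\gamma=\varepsilon\sqrt{k/2}$.

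**Lemma 7.** *We have $\Phi_\xi(0,z)<0$, so $\Phi=0$ locally defines a function $\xi(z)$. Its derivatives $\omega_i:=\xi_i$ are positive. With $\Omega=\sum_i\omega_i$ and $i\ne j$,*
$$\text{(a)}\ -\xi_{ii}\le\frac{2\omega_i}{\gamma},\qquad \text{(b)}\ -\xi_{ij}\le\varepsilon\omega_i\omega_j,\qquad \text{(c)}\ \frac{F_{ij}}{|\Phi_\xi|}\le\frac{\sqrt{\omega_i\omega_j}}{\gamma},\qquad \text{(d)}\ \varepsilon\Omega\le\frac{20}{k\varepsilon}.$$

*Proof.* For a nonempty index set $J$, let $\Phi_J(\xi)$ be obtained from the right side of (5) by omitting the factors with index in $J$. This polynomial is real-rooted, and it vanishes at $-1/\varepsilon$ to order at least $k-d+|J|$.

It is also positive on $(-1/\varepsilon,0]$. Indeed, for $y\ge1$ the point $\mathbf 1-z/y$ lies on the segment from $\lambda$ to $\mathbf 1$, so $\mu_1\le1$ there by Lemma 4. Deleting the coordinates in $J$ makes this inequality strict, so $(\partial_JF)(z/y,1)>0$. (If all coordinates are deleted, this value is $1$.) The claim follows by homogeneity.

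We can therefore write $\Phi_J(\xi)=\Phi_J(0)\prod_l(1-r_l\xi)$ with all $r_l\ge-\varepsilon$. Let $\sigma_m=\sum_lr_l^m$ and $a=\sigma_2$. Then
$$a\ge(k-d+|J|)\,\varepsilon^2\ge\gamma^2.\tag{6}$$
Define $\psi$ by $\Phi_J(\xi)=\Phi_J(0)e^{-\sigma_1\xi}\psi(\xi)$. Since $\log\psi=-\sum_{m\ge2}\sigma_m\xi^m/m$, we have at $\xi=0$
$$\psi=1,\quad\psi'=0,\quad\psi''=-a,\quad\psi'''=-2\sigma_3,\quad\psi''''=3a^2-6\sigma_4.$$
Put $\zeta_i=z_i-\sigma_1$. Then $\Phi=\Phi_J(0)e^{-\sigma_1\xi}\chi$, where $\chi=\prod_{i\in J}(\zeta_i+\partial_\xi)\psi$. Since $\Phi_J$ does not involve the variables in $J$, we may compute derivatives of $\xi(z)$ in these variables from $\chi=0$.

*One index.* Let $J=\{i\}$, so $\chi=\zeta_i\psi+\psi'$. At our point $\zeta_i=0$, $\chi_\xi=-a$, $\chi_{i\xi}=0$ and $\chi_{\xi\xi}=-2\sigma_3$. Thus $\Phi_\xi<0$, $\omega_i=1/a$, and
$$-\xi_{ii}=2\sigma_3/a^3\le2a^{-3/2}\le2\omega_i/\gamma .$$

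*Two indices.* Let $J=\{i,j\}$, so $\chi=\zeta_i\zeta_j\psi+(\zeta_i+\zeta_j)\psi'+\psi''$. At our point $\zeta_i\zeta_j=a$ and
$$\Delta:=-\chi_\xi=(\zeta_i+\zeta_j)a+2\sigma_3>0,\qquad\omega_i=\zeta_j/\Delta,\qquad\omega_j=\zeta_i/\Delta .$$
In particular $\zeta_i,\zeta_j>0$ and $\omega_i\omega_j=a/\Delta^2$. Since $F_{ij}/|\Phi_\xi|=1/\Delta$, (c) follows from (6).

Next, $\chi_{ij}=1$, $\chi_{i\xi}=\chi_{j\xi}=-a$ and $\chi_{\xi\xi}=2a^2-2(\zeta_i+\zeta_j)\sigma_3-6\sigma_4$. Implicit differentiation gives
$$\xi_{ij}=\frac{1-a(\omega_i+\omega_j)+\chi_{\xi\xi}\,\omega_i\omega_j}{\Delta}=\frac{2\,(a^3+2\sigma_3^2-3a\sigma_4)}{\Delta^3}.\tag{7}$$
Let $b=\sigma_3+\varepsilon a=\sum_lr_l^2(r_l+\varepsilon)$. All summands are nonnegative, so $r_l\le b^{1/3}$ for every $l$, and hence $\sigma_4+\varepsilon\sigma_3\le b^{4/3}$. Substituting $\sigma_3=b-\varepsilon a$ and using the arithmetic-geometric mean inequality, we get
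$$a^3+2\sigma_3^2-3a\sigma_4\ \ge\ \big(a^3+2b^2-3ab^{4/3}\big)-\varepsilon a(b+\varepsilon a)\ \ge\ -\varepsilon a(b+\varepsilon a).$$
We have $\zeta_i+\zeta_j\ge2\sqrt a$, and (6) gives $\sqrt a\ge2\varepsilon$ because $k-d\ge2$. Therefore $\Delta\ge4\varepsilon a+2\sigma_3=2(b+\varepsilon a)$. Now (7) yields $\xi_{ij}\ge-\varepsilon a/\Delta^2$, which is (b).

*The sum.* We have $F_i=\omega_i|\Phi_\xi|$ and $F_y=|\Phi_\xi|/\varepsilon$. Thus $\partial_i\mu_1=\omega_i/\Omega$, and Euler's identity for $F$ gives $\sum_i\omega_iz_i=-1/\varepsilon$. By (3) and convexity,
$$1-\frac{k\varepsilon}{20}\ge\mu_1(\mathbf 1)\ge\mu_1(\lambda)+\sum_i\frac{\omega_i}{\Omega}z_i=1-\frac1{\varepsilon\Omega}.$$
This is (d). ∎

**Proposition 8.** *If $k\ge2d$, then $\operatorname{curv}(q)\le66\,(1+k\varepsilon)^2/(\varepsilon\sqrt k)$.*

*Proof.* Fix $x\in\partial\mathcal R(q)$ and apply Lemma 7 to $\lambda=\lambda(x)$. We have
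$$\partial_t\tilde q(1,x)=|\Phi_\xi|\,(\Omega+1/\varepsilon)>0,\tag{8}$$
so $\lambda_1^q$ is analytic near $x$. Put $\rho_i=\omega_i/\Omega$ and $K=4/\gamma+6\varepsilon\Omega$. By (d) and $k\ge4$, we have $K\le66/(\varepsilon\sqrt k)$.

*Diagonal directions.* Let $\nu(\lambda)$ be the largest root of $t\mapsto F(t\mathbf 1-\lambda,t)$. It is convex, being the largest eigenvalue of a hyperbolic form. Near our point it satisfies
$$\nu=\big(1+\varepsilon\,\xi(\nu\mathbf 1-\lambda)\big)^{-1}.$$
Differentiating along $\lambda+su$, with $\theta=\varepsilon\Omega/(1+\varepsilon\Omega)\in(0,1)$, we find
$$\dot\nu=\theta\sum_i\rho_iu_i,\qquad\ddot\nu=\frac\theta\Omega\,w^tHw,\qquad\text{where }w=\dot\nu\mathbf 1-u,\quad H_{ij}=-\xi_{ij}+2\varepsilon\omega_i\omega_j .$$
The map $u\mapsto w$ is invertible since $\theta\ne1$. So $H$ is positive semidefinite.

By (b), the off-diagonal entries of $H$ are at most $3\varepsilon\omega_i\omega_j$. This one-sided bound is enough. Writing $|w|$ for the vector of absolute values and using (a), we obtain
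$$\begin{aligned}w^tHw&\le w^tHw+|w|^tH|w|=2\sum_iH_{ii}w_i^2+\sum_{i\ne j}H_{ij}\big(w_iw_j+|w_iw_j|\big)\\&\le\frac4\gamma\sum_i\omega_iw_i^2+6\varepsilon\Big(\sum_i\omega_i|w_i|\Big)^2\le K\sum_i\omega_iw_i^2 .\end{aligned}$$
Moreover, $\sum\rho_iw_i^2=\sum\rho_iu_i^2-(2\theta-\theta^2)(\sum\rho_iu_i)^2$. Hence
$$\ddot\nu\le K\sum_i\rho_iu_i^2.\tag{9}$$

*General directions.* By Helton–Vinnikov, $\tilde p(t,x+sv)=\det(tI-\operatorname{diag}\lambda-sV)$ for a symmetric matrix $V$. Let $u$ be the diagonal of $V$. Expanding the determinant and applying the smoothing operator gives
$$\tilde q(t,x+sv)=F(t\mathbf 1-\lambda-su,t)-s^2\sum_{i<j}V_{ij}^2\,F_{ij}(t\mathbf 1-\lambda,t)+O(s^3).$$
By (8), (9), (c) and $2\sqrt{\rho_i\rho_j}\le\rho_i+\rho_j$,
$$v^t\nabla^2\lambda_1^q(x)v=\ddot\nu+\sum_{i\ne j}\frac{V_{ij}^2F_{ij}}{\partial_t\tilde q}\le K\sum_i\rho_iV_{ii}^2+\frac1\gamma\sum_{i\ne j}\rho_iV_{ij}^2\le K\sum_i\rho_i(V^2)_{ii}\le K\|V\|^2 .$$
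If $\pm v\in\mathcal R(q)$, then $\|V\|=\max\lambda_1^p(\pm v)\le1+k\varepsilon$ by Lemma 4. ∎

### 3.3 The Smoothing Theorem

Lemma 4 and Propositions 6 and 8, with $k=2d$ and $\varepsilon=\eta/k$, give the first main result.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $p$ be a real zero polynomial of degree $d$ with $\mathcal R(p)$ bounded, and let $0<\eta\le1$. Then $q=\mathcal N^{2d}_{\eta/(2d)}[p]$ is an $\eta$-approximation of $p$ of degree $d$, and*
$$\operatorname{sep}(q)\ge\frac{c\,\eta}{d^{2/3}},\qquad\operatorname{curv}(q)\le\frac{400\sqrt d}{\eta}.$$

**Remark 10.** The homotopy of [8] from the ball to $\mathcal R(p)$ passes through the polynomials $(1-(1-\tau)^2\|x\|^2)\,p(\tau x)$ for $0<\tau<1$. They have degree $d+2$. Since Theorem 9 depends only on the degree, it applies uniformly along the whole homotopy.

It also pays to smooth more often than is needed to remove multiple roots. For $k=d$, the gap of $Tt^d$ has order $\varepsilon/d$, by (2) and the Bessel asymptotics of the smallest Laguerre zeros [18, Section 8.1]. For $k=2d$, the gap is at least of order $\varepsilon d^{1/3}$ for every input. Doubling the number of steps thus gains a factor $d^{4/3}$ in the worst-case gap, while the error bound $k\varepsilon$ only doubles.

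## 4 Optimality for the Simplex

We now consider arbitrary approximations of one polytope. Section 4.1 treats the curvature, and Sections 4.2 and 4.3 treat the separation.

For $d\ge3$, let $p_d=\prod_{i=1}^d(1-x_i)$ on the hyperplane $\mathcal E=\{x\in\mathbb R^d:\sum x_i=0\}$. Then $\mathcal R(p_d)$ is a simplex with $d$ facets. Let $q$ be an $\eta$-approximation of degree at most $D$, with $0<\eta\le1$. Define a form $h$ on $\mathbb R^d$ by
$$h(t\mathbf 1-x)=t^Dq(x/t)/q(0)\qquad(x\in\mathcal E).$$
It is hyperbolic in direction $\mathbf 1$. Write $y=x+\bar y\mathbf 1$ with $x\in\mathcal E$. The eigenvalues $\lambda_j(y)$ of $h$ are the numbers $\lambda_j^q(x)$, padded with zeros and shifted by $\bar y$. Hence
$$\max y-\frac\eta{1+\eta}(\max y-\bar y)\le\lambda_1(y)\le\max y.\tag{10}$$
By Weyl's inequality, each $\lambda_j$ is nondecreasing in all coordinates and $1$-Lipschitz in the maximum norm. All eigenvalues lie in $[\min y,\max y]$, so $h$ is hyperbolic in every positive direction. In this section $e_i$ denotes a standard basis vector.

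### 4.1 A Lower Bound for the Curvature

**Theorem 11.** *Every $\eta$-approximation $q$ of $p_d$ of degree at most $D$, with $0<\eta\le1$, satisfies*
$$\operatorname{curv}(q)\ge\frac d{450\,\eta\sqrt D}.$$

*Proof.* Let $x^0=(1,\dots,1,1-d)$ and $\varphi(y)=\lambda_1(x^0+y)-1$. For distinct $i,j<d$, put $v=e_i-e_j$, so that $\pm v\in\mathcal R(q)$. From (10) and $(1+\eta)^2\le1+3\eta$ we get
$$\varphi(se_i)\le s\quad(s\ge0),\qquad\varphi(3\eta e_i)\ge\eta,\qquad\varphi(\pm3\eta v)\ge\eta.\tag{11}$$
Let $y=ae_i+be_j$ with $a+b\ge0$. The projection $x$ of $x^0+y$ to $\mathcal E$ has $\max x\ge1$, so $\lambda_1^q(x)\ge1/2$. The Hessian of $\lambda_1^q$ is homogeneous of degree $-1$, and therefore
$$\varphi(y+\tau v)+\varphi(y-\tau v)-2\varphi(y)\le2\tau^2\operatorname{curv}(q).\tag{12}$$
Taking $y=0$ and $\tau=3\eta$ gives $\operatorname{curv}(q)\ge1/(9\eta)$. This suffices if $d\le49\sqrt D$. From now on assume $\beta:=7\sqrt D/d<1/7$.

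*Two facets that interact weakly.* The vector $z^*=(1+\eta)\mathbf 1-x^0$ is positive. Applying Helton–Vinnikov in direction $z^*$ gives, for each pair $i,j$,
$$h(z^*-ae_i-be_j)=h(z^*)\det(I-aU-bV).$$
Here $U,V\succeq0$, since $e_i,e_j$ lie in the closed hyperbolicity cone. Thus $\Gamma_{ij}:=-\partial_i\partial_j\log h(z^*)=\operatorname{tr}(UV)\ge0$. On the other hand,
$$\sum_{i,j}\Gamma_{ij}=\sum_{l=1}^D\big(1+\eta-\lambda_l(x^0)\big)^{-2}\le D/\eta^2.$$
So we can fix distinct $i,j<d$ with
$$\operatorname{tr}(UV)\le\frac{D}{\eta^2(d-1)(d-2)}\le\frac{\beta^2}{9\eta^2}.$$

*The corner between them.* For nonzero $y=ae_i+be_j$ with $a,b\ge0$, put $N(y)=\|aU+bV\|$. The first $s>0$ with $\varphi(sy)=\eta$ is the first zero of $h(z^*-sy)$, namely $1/N(y)$. Since $\varphi$ is convex and $\varphi(0)\le0$,
$$\varphi(y)\le\eta\ \text{ if }N(y)\le1,\qquad\varphi(y)\ge\eta N(y)\ \text{ if }N(y)\ge1.$$
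By (11), the numbers $s_i=1/\|U\|$ and $s_j=1/\|V\|$ lie in $[\eta,3\eta]$.

For $A,B\succeq0$ we have $\|A+B\|\le\max(\|A\|,\|B\|)+\|A^{1/2}B^{1/2}\|$, see [7]. It follows by passing to the Gram matrix of the block row $(A^{1/2}\ B^{1/2})$. Hence
$$N(s_ie_i+s_je_j)\le1+3\eta\sqrt{\operatorname{tr}(UV)}\le1+\beta.$$
Let $y=(s_ie_i+s_je_j)/(1+\beta)$ and $\tau=6\eta\beta$. Then $N(y)\le1$. The vectors $y\pm\tau v$ are nonnegative because $\beta<1/7$, and
$$N(y\pm\tau v)\ge\frac1{1+\beta}+\frac\tau{3\eta}\ge1+\beta .$$
So the left side of (12) is at least $2\eta\beta$. This gives $\operatorname{curv}(q)\ge1/(36\eta\beta)=d/(252\,\eta\sqrt D)$. ∎

### 4.2 Multiaffine Polynomials with a Uniform Gap

A real polynomial is *stable* if it has no zero with all coordinates in the open upper half-plane. It is *multiaffine* if it has degree at most one in each variable. The next lemma is the source of the exponent $2/3$.

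**Lemma 12.** *Let $P$ be a stable multiaffine polynomial in $n\ge2$ variables, with coefficient $1$ at $z_1\cdots z_n$. Let $\Lambda_1(y)\ge\dots\ge\Lambda_n(y)$ be the roots of $P(t\mathbf 1-y)$. If $\Lambda_1-\Lambda_2\ge\delta>0$ on all of $\mathbb R^n$, then*
$$S(y):=\sum_{j\ge2}\frac1{\Lambda_1(y)-\Lambda_j(y)}\le\frac{7n^{1/3}}\delta\qquad\text{for all }y.$$

*Proof.* Rescale so that $\delta=1$. Write $Q(t)=P(t\mathbf 1-y)$ and $Q_i(t)=(\partial_iP)(t\mathbf 1-y)$. Increasing $y_i$ by $s$ replaces $Q$ by $Q-sQ_i$. By stability, $Q_i/Q$ has nonpositive imaginary part on the upper half-plane. It vanishes at infinity, so it is a sum of simple real poles with nonnegative residues. In particular, $\Lambda_1$ is nondecreasing in each $y_i$.

As in Lemma 3, sending the coordinates in a set $J$ to $-\infty$ replaces $P$ by $\partial_JP$, and the surplus roots tend to $-\infty$. So these derivatives satisfy the same hypotheses, as long as two variables remain. Let $M_m$ be the supremum of $S$ over all $y$ and all $\partial_JP$ with at most $m$ variables, where $M_1=0$. The compactness argument from Theorem 5 shows that it is attained. We prove
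$$M_m^3\le M_{m-1}^3+288,\tag{13}$$
which implies the lemma.

We may assume $M:=M_m>\max(2,M_{m-1})$. Then $M$ is attained at a finite point $y$ by a polynomial in exactly $m$ variables, which we again call $P$. Shift $y$ so that $\Lambda_1(y)=0$. Write $Q=tR$ and $A=R'/R$, so that $A(0)=M$.

*Step 1: consequences of the gap.* Let $G=Q_i/Q$. It is positive and strictly decreasing on $(0,\infty)$. For $s=1/G(1/2)$, the largest root of $Q-sQ_i$ is therefore $1/2$. By hypothesis, this polynomial has no root in $(-1/2,1/2)$. In particular $Q_i(0)\ne0$, and we can write
$$G(t)=\rho_i\Big(\frac1t+A_i(t)\Big),\qquad A_i(t)=\sum_l\frac{w_{l}}{t+g_l},\qquad\rho_i>0,\quad w_l\ge0,\quad g_l\ge1 .$$
On $(-1/2,0)$ the function $G$ omits the value $G(1/2)$, and $G\to-\infty$ as $t\uparrow0$. Hence $G(-1/2)\le G(1/2)$, which means $\sum_lw_l/(g_l^2-1/4)\le4$. For $t\ge-1/2$ we have $t+g_l\ge g_l/2$, so
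$$0\le A_i''(t)\le16\sum_lw_l/g_l^3\le64.\tag{14}$$
From $Q'=\sum_iQ_i$ we also get $\sum_i\rho_i=1$ and $A=\sum_i\rho_iA_i$.

*Step 2: consequences of maximality.* Suppose a polynomial has the form $RE$, and its largest root $t_0>-1$ is a simple zero of $E$. Then its value of $S$ is
$$A(t_0)+\frac{E''(t_0)}{2E'(t_0)}.\tag{15}$$
For $Q-sQ_i$ we have $E=t-s\rho_i(1+tA_i)$ and $t_0=s\rho_i+O(s^2)$. Differentiating (15) at $s=0$ gives $\partial_iS=\rho_i(A'(0)-A_i'(0))$. Since $y$ is a maximum,
$$A_i'(0)=A'(0)\qquad\text{for all }i.\tag{16}$$

*Step 3: deleting a variable.* Choose $i$ with $A_i(0)\ge A(0)=M$. We have $Q_i=\rho_iRE$ with $E=1+tA_i$. This function is positive for $t\ge0$, and $E(-1/M)\le0$ because $A_i$ is decreasing. So the largest root of $Q_i$ is $-\tau$ with $0<\tau\le1/M<1/2$, and $A_i(-\tau)=1/\tau$. Using $A_i'\le0$ and (14), we get
$$E'(-\tau)=\frac1\tau-\tau A_i'(-\tau)\ge\frac1\tau,\qquad 0\ge\frac{E''(-\tau)}2=A_i'(-\tau)-\frac\tau2A_i''(-\tau)\ge A_i'(0)-96\tau .$$
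Convexity gives $A(-\tau)\ge M-\tau A'(0)$. We insert these bounds into (15). By (16) the first-order terms cancel, and
$$M_{m-1}\ge M-96\tau^2\ge M-96/M^2.$$
Thus $M^3-M_{m-1}^3\le3M^2(M-M_{m-1})\le288$, which is (13). ∎

### 4.3 Upper Bounds for the Separation

**Theorem 13.** *For every $d\ge3$ there is $\eta_0(d)>0$ such that, for $\eta\le\eta_0(d)$, every $\eta$-approximation $q$ of $p_d$ of degree at most $3d/2$ satisfies*
$$\operatorname{sep}(q)\le45\,\eta\,d^{-2/3}.$$

*Proof.* Put $\delta=45d^{-2/3}$ and $D=\lfloor3d/2\rfloor$. Suppose there are approximations with separation greater than $\delta\eta$ along a sequence $\eta\to0$. Denote their forms by $h_\eta$ and their eigenvalues by $\lambda_j^\eta$. We pass to subsequences freely. The plan is to magnify a suitable face of the simplex and apply Lemma 12.

*Choice of the face.* Since $|h_\eta(z)|\le\|z\|_\infty^D$, the forms converge to a hyperbolic form $h_0$. By (10), its largest eigenvalue is $\max y$. So $h_0$ vanishes on the boundary of the positive orthant, and $h_0=z_1\cdots z_d\,r(z)$ with $\deg r=\lfloor d/2\rfloor$.

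Choose a set $J$ of $\lfloor d/2\rfloor$ indices containing the variables of some monomial of $r$. Then $r$ does not vanish identically on $\mathbb R^J$. So there is a nonnegative vector $z^0$ with support $J$, mean $1$ and $r(z^0)\ne0$. Let $I$ be the complement of $J$, let $n=|I|=\lceil d/2\rceil$, and put $x^0=\mathbf 1-z^0\in\mathcal E$. For $h_0$, the eigenvalue $1$ of $x^0$ has multiplicity exactly $n$.

*The magnified polynomial.* The functions
$$\Lambda_j^\eta(y)=\big(\lambda_j^\eta(x^0+\eta y)-1\big)/\eta$$
are $1$-Lipschitz and nonpositive at $0$. We may assume that they converge locally uniformly to functions $\Lambda_j$ for $j\le m$, and to $-\infty$ for $j>m$. The multiplicity above gives $m\le n$. By (10), $m\ge1$ and
$$\max_{i\in I}y_i-1\le\Lambda_1(y)\le\max_{i\in I}y_i.\tag{17}$$
We have $h_\eta(z^0+\eta(t\mathbf 1-y))=\eta^D\prod_j(t-\Lambda_j^\eta(y))$. After division by $\eta^D\prod_{j>m}|\Lambda_j^\eta(0)|$, the polynomials $h_\eta(z^0+\eta z)$ therefore converge to a polynomial $P$ with
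$$P(t\mathbf 1-y)=\prod_{j\le m}\big(t-\Lambda_j(y)\big).$$
Each $h_\eta$ is stable, being hyperbolic in all positive directions. So $P$ is stable by Hurwitz's theorem. It has degree $m$, since the $\Lambda_j$ grow at most linearly.

*The limit is multiaffine.* The homogenization of $P$ is hyperbolic in direction $(\mathbf 1,0)$. By Weyl's inequality, the $\Lambda_j(y)$ differ by at most a constant $C_P$ from the eigenvalues of the top-degree part $P_0$ of $P$. By (17) and homogeneity, the largest eigenvalue of $P_0$ is $\max_{i\in I}y_i$. Hence $\prod_{i\in I}z_i$ divides $P_0$. It follows that $m=n$ and $P_0=\prod_{i\in I}z_i$, and so
$$|P(z)|\le\prod_{i\in I}\big(|z_i|+C_P\big).$$
Thus $P$ is multiaffine and depends only on the variables in $I$.

*Conclusion.* Since $n\ge2$, the two largest eigenvalues at $x^0+\eta y$ tend to $1$. So they do not come from the padding, and the assumed separation gives $\Lambda_1-\Lambda_2\ge\delta$ everywhere.

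Let $c_i$ be the coefficient of $\prod_{l\in I\setminus\{i\}}z_l$ in $P$. If $y_i=0$ and the other coordinates tend to $-\infty$, then $\Lambda_1\to-c_i$. By (17), $c_i\le1$. Hence $\sum_j\Lambda_j(0)=-\sum_ic_i\ge-n$. As $\Lambda_1(0)\le0$, this gives $\sum_j(\Lambda_1(0)-\Lambda_j(0))\le n$. The Cauchy–Schwarz inequality and Lemma 12 now yield
$$\frac n4\le\frac{(n-1)^2}n\le S(0)\le\frac{7n^{1/3}}\delta .$$
So $\delta\le28\,n^{-2/3}<45\,d^{-2/3}$, a contradiction. ∎

A polynomial loss in $d$ remains even if the degree is unrestricted. The following argument is an eigenvalue version of the lower bound for quantum search [2].

**Proposition 14.** *For $d\ge37$ and $0<\eta\le1$, every $\eta$-approximation $q$ of $p_d$ satisfies $\operatorname{sep}(q)\le18\eta/\sqrt{d-1}$.*

*Proof.* Take $D=\deg q$ and $x^0=(1,\dots,1,1-d)$, and assume $\operatorname{sep}(q)>0$. The gradient of $\lambda_1$ at $x^0$ is a probability vector, so $\partial_i\lambda_1(x^0)\le1/(d-1)$ for some $i<d$. By Helton–Vinnikov, the eigenvalues of $x^0+se_i$ are those of a matrix $X+sU$ with $0\preceq U\preceq I$. A top unit eigenvector $u$ of $X$ satisfies
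$$\|Uu\|^2\le u^tUu=\partial_i\lambda_1(x^0)\le1/(d-1).$$
For $0\le s\le3\eta$, the matrix $X+sU$ therefore has an eigenvalue within $r=3\eta/\sqrt{d-1}$ of $\lambda_1(x^0)$. Since $2r\le\eta$, (11) provides such an $s$ with $\lambda_1(x^0+se_i)=\lambda_1(x^0)+2r$. At this point $\lambda_1-\lambda_2\le3r$, and $\lambda_1^q\ge1/2$ at its projection to $\mathcal E$. Hence $\operatorname{sep}(q)\le6r$. ∎

## 5 Conclusion and Open Questions

For small error $\eta$, the best separation that a degree-preserving smoothing can guarantee has order $\eta\,d^{-2/3}$, and the best curvature has order $\sqrt d/\eta$. Nuij's operator with $2d$ steps attains both at once, and the simplex is a worst case for both. Two questions about larger degrees remain:

- Can an approximation of much larger degree achieve a separation of larger order than $\eta\,d^{-2/3}$? Proposition 14 shows that $\eta\,d^{-1/2}$ is the limit.
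- Is the curvature $d/(\eta\sqrt D)$ of Theorem 11 attainable for $d\ll D\ll d^2$? In any case, curvature of order $\log(d)/\eta$ requires degree at least of order $d^2/\log^2d$.

Our estimates do not by themselves bound the running time of the homotopy method. That would also require control of the speed of the optimizer, which depends on lower bounds for the curvature along its path.

## Appendix A: The Smallest Zeros of Laguerre Polynomials

The following estimate is a standard application of Sturm's comparison theorem. We include the proof because we need uniformity in both parameters.

**Proposition 15.** *There is an absolute constant $c_0\in(0,1]$ such that, for $2\le m\le k/2$, the two smallest zeros of $L_m^{(k-m)}$ satisfy*
$$\ell_1\ge k/20,\qquad\ell_2-\ell_1\ge c_0\sqrt k\,m^{-1/6}.$$

*Proof.* Let $\alpha=k-m$. By [18, (5.1.2)], the function $u=x^{(\alpha+1)/2}e^{-x/2}L_m^{(\alpha)}(x)$ solves $u''+Wu=0$, where
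$$W=\frac{(x-A)(B-x)}{4x^2},\qquad A+B=2(k+m+1),\qquad AB=\alpha^2-1,\qquad A<B.$$
Since $k\ge4$, we have $B\le7k/2$ and $AB\ge3k^2/16$. Thus $A\ge k/20$. Moreover, $(B-A)^2=4(2m+1)(2k+1)+4$.

Where $W\le0$, the function $uu'$ is nondecreasing, and it tends to $0$ at both $0$ and $\infty$. A positive zero of $u$ outside $(A,B)$ would therefore force $u$ to vanish on an interval. So all zeros of $L_m^{(\alpha)}$ lie in $(A,B)$, which proves the first bound.

Put $L=\sqrt k\,m^{-1/6}$. Then $(B-A)/k^2$ is comparable to $L^{-3}$, and $x$ is comparable to $k$ on $[A,B]$. Hence there are absolute constants $c_1,C_1>0$ with
$$W\le C_1\frac{x-A}{L^3}\ \text{ on }[A,B],\qquad W\ge c_1\frac{x-A}{L^3}\ \text{ on }\Big[A,\frac{A+B}2\Big].$$
Fix $M$ with $c_1M^3>\pi^2$. If $[A+ML,A+2ML]$ lies in the left half of $[A,B]$, then $W>\pi^2/(ML)^2$ on it, so it contains a zero by Sturm's theorem. Otherwise $B-A\le4ML$. In both cases $\ell_1\le A+4ML$.

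Write $\ell_2-\ell_1=sL$. On $[\ell_1,\ell_2]$ we have $W\le C_1(4M+s)/L^2$. Sturm's theorem gives $C_1s^2(4M+s)\ge\pi^2$, so $s$ is bounded below by an absolute constant. ∎
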